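\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\newcommand{\GG}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Causal Effect Identification in lvLiNGAM\\
from Higher-Order Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tramontano, Kivva, Salehkaleybar, Drton and Kiyavash showed that, in a linear
non-Gaussian model with $l$ latent confounders, one proxy variable and finitely
many cumulants generically determine the effect of a treatment, even if the proxy
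influences the treatment. We prove this by evaluating a single joint cumulant in
two ways. The argument uses only multilinearity, independence, and the line
through two points of the plane. It gives an explicit exceptional set and needs
only the cumulants of order $l+2$, which is below the original bound for every
$l$. In particular, third-order cumulants suffice for one confounder, contrary to
a claim in the original paper. We also give a self-contained proof of the
companion theorem on one instrument with several treatments.
\end{abstract}

\section{Introduction}

When a treatment and an outcome have unobserved common causes, their covariance
does not determine the effect of one on the other. In the latent variable linear
non-Gaussian acyclic model (lvLiNGAM) of \citet{hoyer}, higher-order cumulants
carry further information. Since they become harder to estimate as the order
grows, one wants to know how many are needed.

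\citet{source} proved that the cumulants up to order
\[
  k(l):=l+2+\Big\lceil\tfrac12\big(-3+\sqrt{8l+17}\,\big)\Big\rceil\;\ge\; l+3
\]
generically suffice when $l$ confounders share a single proxy, which may itself be
a parent of the treatment (their Thms.~3.4 and~3.5). Their proof reconstructs the
model. A rank theorem of \citet{schkoda} gives, for each pair of observed
variables, a polynomial whose roots are candidate effects. Vandermonde systems
then recover noise cumulants, which serve to match the roots of different
polynomials, and the effect is the root left over after a comparison of ratios.
The edge from proxy to treatment is removed by a further round of root finding and
matching.

Identifiability does not require a reconstruction. Given two parameters with the
same cumulants, we choose $l+2$ linear combinations of the observed variables,
using both parameters, so that every noise term but one drops out of their joint
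cumulant. The remaining term is a nonzero multiple of the difference between the
two effects.

\subsection{Contribution}

\begin{enumerate}
\item Our main contribution is this proof of the proxy theorem
(Section~\ref{sec:proxy}). It treats the graphs with and without the extra edge at
once. It involves no rank condition, no polynomial roots, no recovery of noise
cumulants, and no external identifiability result. It also lowers the order from
$k(l)$ to $l+2$.
\item For the instrumental variable theorem \citep[Thm.~3.7]{source} the gain is
more modest (Section~\ref{sec:iv}). We keep the original outline and the order
$k(l)$. We prove the required two-variable statement directly, and we replace the
comparison of path monomials by the fact that finitely many hyperplanes have
measure zero.
\end{enumerate}

\section{Problem Definition}

\subsection{Notation}

Throughout, $\GG$ is a directed acyclic graph whose nodes are either observed or
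latent. We write $\pa(i)$ and $\an(i)$ for the parents and the ancestors of a
node $i$, with $i\notin\an(i)$. The joint cumulant of $U_1,\dots,U_k$ is
$\cum(U_1,\dots,U_k)$. It is linear in each argument, and it vanishes if the
arguments split into two nonempty independent groups \citep{mccullagh}.

\subsection{Model}

The lvLiNGAM on $\GG$ is
\[
  \mathbf V=\mathbf A\mathbf V+\mathbf N=\mathbf B\mathbf N,
  \qquad \mathbf B=(\mathbf I-\mathbf A)^{-1},
\]
where the noises $N_j$ are independent and $a_{i,j}=0$ unless $j\to i$ is an edge.
The weight $a_{i,j}$ is the \emph{direct effect} of $j$ on $i$. The (total)
\emph{causal effect} $b_{i,j}$ is the sum, over directed paths from $j$ to $i$, of
the products of the edge weights, with $b_{i,i}=1$.

A linear combination of observed variables can be written as $U=\sum_j u_jN_j$. We
call $u_j$ the \emph{loading} of $U$ on $N_j$, and we say that $U$ \emph{misses}
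$N_j$ if $u_j=0$. Let $\kappa^{(k)}_j$ be the $k$-th cumulant of $N_j$. For
combinations $U_s=\sum_j u_{s,j}N_j$, the two properties of cumulants above give
\begin{equation}\label{eq:cum}
  \cum(U_1,\dots,U_k)=\sum_j \kappa^{(k)}_j\,u_{1,j}\cdots u_{k,j}.
\end{equation}
By multilinearity, the left side is determined by the observed cumulants of order
$k$. On the right side, a noise contributes nothing once a single $U_s$ misses it.

\subsection{Identifiability}

A \emph{parameter} consists of the edge weights and the numbers $\kappa_j^{(k)}$
for the orders $k\ge2$ under consideration. As in \citet[\S2.3]{source}, these
are arbitrary real numbers, and \eqref{eq:cum} defines the observed cumulants. A
\emph{rival} of the true parameter is any parameter for the same graph with the
same observed cumulants of these orders. Its quantities carry a tilde. An effect
is \emph{generically identifiable} if, for every true parameter outside a Lebesgue
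null set, all rivals give it the true value. Rivals are never assumed to be
generic.

\begin{remark}[Scaling]\label{rem:scaling}
Following \citet[Rem.~2.4]{source}, in the proxy model each latent variable is
scaled to enter the proxy with weight $1$. Lemma~\ref{lem:scaling} shows that
generic identifiability from order $l+2$ also holds without this convention.
\end{remark}

\section{Main Results}

We treat the proxy variable first and the instrument second. The two proofs are
independent of each other.

\subsection{Proxy Variable}\label{sec:proxy}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=1pt,minimum size=7mm}]
  \node (Z) at (0,0) {$Z$};
  \node (T) at (2.4,0) {$T$};
  \node (Y) at (4.8,0) {$Y$};
  \node[fill=gray!30] (A) at (1.3,1.8) {$L_1$};
  \node[draw=none] at (2.4,1.8) {$\cdots$};
  \node[fill=gray!30] (B) at (3.5,1.8) {$L_l$};
  \foreach \x in {A,B} \foreach \y in {Z,T,Y} \draw[->] (\x) -- (\y);
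  \draw[->,dashed] (Z) -- (T);
  \draw[->] (T) -- (Y);
\end{tikzpicture}
\caption{Proxy $Z$, treatment $T$, outcome $Y$, and latent confounders
$L_1,\dots,L_l$. The dashed edge may be present or absent.}
\label{fig:proxy}
\end{figure}

For the graph in Figure~\ref{fig:proxy}, put $N_0:=N_Z$ and $N_j:=L_j$ for
$j=1,\dots,l$. The model reads
\begin{equation}\label{eq:proxy}
  Z=\sum_{j=0}^l N_j,\qquad
  T=\sum_{j=0}^l t_jN_j+N_T,\qquad
  Y=\beta T+\sum_{j=0}^l\gamma_jN_j+N_Y .
\end{equation}
Here $\beta=b_{Y,T}$ is the effect of interest, $\gamma_0=0$, and $\gamma_j$ is
the weight of $L_j\to Y$ for $j\ge1$. Without the dashed edge, $t_0=0$.

\begin{theorem}\label{thm:proxy}
Suppose that $\gamma_0,\dots,\gamma_l$ are distinct and $\kappa_T^{(l+2)}\ne0$.
Then every parameter of \eqref{eq:proxy} with the same observed cumulants of order
$l+2$ has the same $\beta$. Hence, with or without the edge $Z\to T$, the effect of
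$T$ on $Y$ is generically identifiable from order $l+2$ alone, and so also from the
first $k(l)$ cumulants.
\end{theorem}

\begin{proof}
Fix a rival, and put $\delta:=\tilde\beta-\beta$ and $R:=Y-\beta T$. For some
numbers $r_0,\dots,r_l$, the loadings under the true parameter and under the rival
are
\[
\begin{array}{c|ccc}
   & N_j & N_T & N_Y\\ \hline
 Z & 1 & 0 & 0\\
 T & t_j & 1 & 0\\
 R & \gamma_j & 0 & 1
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
   & \tilde N_j & \tilde N_T & \tilde N_Y\\ \hline
 Z & 1 & 0 & 0\\
 T & \tilde t_j & 1 & 0\\
 R & r_j & \delta & 1
\end{array}
\]
Renumber the true noises $N_0,\dots,N_l$ so that $\gamma_j\ne r_j$ for
$j=1,\dots,l$. This can be done one index at a time, since at each step at least
two of the distinct values $\gamma_i$ are unused. For each such $j$, the points
$(\gamma_j,t_j)$ and $(r_j,\tilde t_j)$ of the $(r,t)$-plane then lie on a line
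$t=c_j+s_jr$. From the tables,
\begin{align*}
  U_j&:=T-c_jZ-s_jR &&\text{misses } N_j,\ \tilde N_j\qquad(j=1,\dots,l),\\
  U_0&:=T-t_0Z      &&\text{misses } N_0,\ N_Y,\ \tilde N_Y,\\
  W  &:=R-\delta T-(r_0-\delta\tilde t_0)Z
                    &&\text{misses } \tilde N_0,\ \tilde N_T .
\end{align*}
The only noise absent from this list is $N_T$. On it, $U_0,\dots,U_l$ have loading
$1$ and $W$ has loading $-\delta$. Applying \eqref{eq:cum} first to the rival and
then to the true parameter gives
\[
  0=\cum(U_0,U_1,\dots,U_l,W)=-\delta\,\kappa_T^{(l+2)} .
\]
Thus $\delta=0$. The hypotheses fail only on finitely many hyperplanes, which gives
the generic statement.
\end{proof}

The proof never uses $\gamma_0=0$ or $\tilde\gamma_0=0$, so it also allows an edge
$Z\to Y$.

\begin{remark}[Third-order cumulants]\label{rem:third}
For $l=1$, Theorem~\ref{thm:proxy} identifies $\beta$ from third-order cumulants.
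\citet[Thm.~3.6]{source} assert, on the basis of a Gr\"obner basis computation,
that orders two and three do not suffice when $Z\to T$ is present. That assertion
is therefore incorrect as stated. We have not rerun their computation, but
Proposition~\ref{prop:formula} confirms our conclusion independently with an
explicit formula.
\end{remark}

\subsection{Underspecified Instrumental Variable}\label{sec:iv}

Let $I,T^1,\dots,T^m,Y$ be observed nodes of $\GG$. As in \citet[\S3.2]{source},
$I$ is a \emph{valid instrument} if it is a parent of every treatment $T^i$, has no
latent ancestor, and is d-separated from $Y$ once the edges $T^i\to Y$ are deleted.
Write $\theta_i:=a_{Y,T^i}$.

By validity, every directed path from $I$ to $Y$ ends with an edge $T^j\to Y$. The
same holds for paths from a treatment, because $I$ is its parent. Therefore
\begin{equation}\label{eq:iv}
  b_{Y,V}=\sum_{j=1}^m\theta_j\,b_{T^j,V}
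  \qquad\text{for } V\in\{I,T^1,\dots,T^m\}.
\end{equation}

\begin{theorem}\label{thm:iv}
Let $I$ be a valid instrument and let
$l:=\max_i|(\an(T^i)\cap\an(Y))\setminus\{I\}|$. Then $\theta_1,\dots,\theta_m$ are
generically identifiable from the first $k(l)$ cumulants. If no treatment is an
ancestor of another, these are the causal effects $b_{Y,T^1},\dots,b_{Y,T^m}$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The last sentence of the theorem covers
\citet[Thm.~3.7]{source}: their graph has no directed path between treatments, and
their proof uses \eqref{eq:iv} for $V=I$ with $b_{Y,T^j}$ in place of $\theta_j$.
Their appendix restates the result for arbitrary instrumental variable graphs. In
that generality one has to pass to direct effects, as the next example shows.

\begin{example}[A path between treatments]
Let $L$ be latent, and let
\[
  T^1=\alpha_1I+L+N_1,\qquad
  T^2=\alpha_2I+\lambda T^1+\gamma L+N_2,\qquad
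  Y=\theta_1T^1+\theta_2T^2+N_Y .
\]
The instrument $I$ is valid. We can also write
$T^2=(\alpha_2-\gamma\alpha_1)I+(\lambda+\gamma)T^1-\gamma N_1+N_2$. Exchanging the
roles of $L$ and $N_1$ thus preserves the graph and the observed distribution, but
it changes $b_{Y,T^1}$ by $\gamma\theta_2$.
\end{example}

\section{Estimation}

The proof of Theorem~\ref{thm:proxy} compares two parameters and does not itself
supply an estimator. For one confounder, the same cancellation gives a closed form.

\begin{proposition}\label{prop:formula}
Let $l=1$ in \eqref{eq:proxy}, and write $\kappa_j$ for $\kappa_j^{(3)}$. Define
\[
  \mathbf x:=\big(\cum(Z,Z,V)\big)_{V=Z,T,Y},\qquad
  \mathbf y:=\big(\cum(Z,T,V)\big)_{V=Z,T,Y},\qquad
  U:=(\mathbf x\times\mathbf y)\cdot(Z,T,Y).
\]
If $\Delta:=\kappa_0\kappa_1\kappa_T(t_1-t_0)(\gamma_0-\gamma_1)\neq0$, then
\[
  \beta=\frac{\cum(U,T,Y)}{\cum(U,T,T)} .
\]
\end{proposition}

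\begin{proof}
Put $\mathbf v_j:=(1,t_j,\beta t_j+\gamma_j)$. By \eqref{eq:cum},
$\mathbf x=\kappa_0\mathbf v_0+\kappa_1\mathbf v_1$ and
$\mathbf y=\kappa_0t_0\mathbf v_0+\kappa_1t_1\mathbf v_1$. Hence
$\mathbf x\times\mathbf y=\kappa_0\kappa_1(t_1-t_0)\,\mathbf v_0\times\mathbf v_1$,
so $U$ misses $N_0$ and $N_1$. As $T$ misses $N_Y$, only $N_T$ contributes to the
two cumulants. Since
$(\mathbf v_0\times\mathbf v_1)\cdot(0,1,\beta)=\gamma_0-\gamma_1$, they equal
$\beta\Delta$ and $\Delta$.
\end{proof}

By continuity, inserting sample cumulants from i.i.d.\ data gives a consistent
estimator whenever $\Delta\ne0$.

\begin{example}
Take $t_0=1$, $t_1=2$, $\gamma_1=1$, $\beta=2$, and all third noise cumulants equal
to $1$. Then $\mathbf x=(2,3,7)$, $\mathbf y=(3,5,12)$ and $U=Z-3T+Y$. The formula
returns $(-2)/(-1)=2$.
\end{example}

\section{Related Work}

\citet{tramontano24} characterize the effects in lvLiNGAM that are identifiable
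from the whole distribution, by way of overcomplete independent component analysis.
\citet{kivva} give a moment formula for one confounder and a proxy with no edge to
the treatment. The results for finitely many cumulants that we reprove are due to
\citet{source}. The recovery and matching of roots on which they rest comes from
\citet{schkoda}, and \citet{cai} develop it further for causal discovery.

Lemma~\ref{lem:slopes}, which we use only for instruments, is a version of
\citet[Thms.~3 and~4]{schkoda} and relies on their idea of stacking several
orders. We state it in terms of slopes and prove it with an annihilating
polynomial, as in Prony's method. \citet{nath} take this view of mixed cumulants,
both within one order and across orders. The case $V=I$ of \eqref{eq:iv} is the
usual instrumental variable equation; see \citet{ailer} for the underspecified
setting.

Removing independent sources one at a time is the classical method behind the
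Darmois--Skitovich theorem \citep{klr}. For symmetric tensors, it is standard to
test two decompositions against a form that vanishes at all of their points but
one; see the Cayley--Bacharach arguments of \citet{acv} and
\citet[Lemma~5.3]{acm}. The proof of Theorem~\ref{thm:proxy} is an instance of this
principle. What we add is the explicit choice of $l+2$ linear factors for the proxy
model.

The original proxy theorem could also be deduced from the theorem of
\citet{kruskal}, as extended by \citet{sb}. It states that a $d$-way decomposition
with $n$ terms is unique if the Kruskal ranks of its factor matrices sum to at least
$2n+d-1$. Here $n=l+3$ and the ranks are generically $3$, so the condition is
$d\ge l+3$. That route leaves the work to Kruskal's theorem, and its condition
fails at order $l+2$.

\section{Conclusion}

One joint cumulant of order $l+2$, evaluated under two parameters, proves
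identifiability with a single proxy. It is enough that the confounders have
distinct nonzero direct effects on the outcome and that the treatment noise has a
nonzero cumulant of that order. A similar comparison makes the theorem on a single
instrument self-contained. We do not claim that the orders $l+2$ and $k(l)$ are
optimal.

\appendix

\section{Additional Proofs}\label{app:proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:proxy}. We use
the fact that a nonzero real polynomial vanishes only on a null set.

\begin{lemma}\label{lem:slopes}
Let $T$ and $X$ be observed nodes of any directed acyclic graph, with
$|\an(T)|\le l$. Define the set of \emph{slopes}
\[
  S:=\{\,b_{X,j}/b_{T,j}\;:\;b_{T,j}\ne0\,\}.
\]
For a generic parameter, every rival with the same first $k(l)$ cumulants has
$\tilde S=S$. In particular, $\tilde b_{X,T}\in S$.
\end{lemma}

\begin{proof}
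The quantities $b_{T,j}$ and $b_{X,i}b_{T,j}-b_{X,j}b_{T,i}$ are polynomials in the
edge weights. Generically, each of them is nonzero unless it vanishes identically.
Then no parameter has more slopes than the true one, so
$|\tilde S|\le|S|\le l+1$. It therefore suffices to show that
$q(x):=\prod_{\tilde s\in\tilde S}(x-\tilde s)$ vanishes on $S$.

Put $D:=k(l)-l-2$ and let $0\le h\le d\le D$. Consider the cumulant of order
$l+2+d$ whose arguments are $X-\tilde sT$ for each $\tilde s\in\tilde S$, then $h$
copies of $X$, and $T$ in all remaining places. At least one argument is $T$, so
every rival noise is missed and the cumulant is zero. Under the true parameter,
\eqref{eq:cum} gives
\begin{equation}\label{eq:system}
  \sum_{s\in S}w_{d,s}\,s^h\,q(s)=0,\qquad
  w_{d,s}:=\sum_{j\text{ of slope }s}\kappa_j^{(l+2+d)}\,b_{T,j}^{\,l+2+d}.
\end{equation}

Let $\mathbf M:=(w_{d,s}s^h)$, with rows indexed by $(d,h)$ and columns by $s$. It
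does not depend on the rival. The grouping of nodes by slope is the same for all
the generic edge weights above, so the entries of $\mathbf M$ are rational
functions of the true parameter. Its columns are thus generically independent if
they are independent for one choice of the noise cumulants.

The definition of $k(l)$ gives $1+2+\dots+(D+1)\ge l+2$. We can therefore split $S$
into possibly empty sets $S_0,\dots,S_D$ with $|S_d|\le d+1$. Different $w_{d,s}$
involve disjoint sets of noise cumulants, so we may arrange that $w_{d,s}=1$ for
$s\in S_d$ and $w_{d,s}=0$ otherwise. Then $\mathbf M$ is block diagonal with
Vandermonde blocks $(s^h)_{0\le h\le d,\,s\in S_d}$, each of full column rank.
Hence, generically, \eqref{eq:system} forces $q(s)=0$ for all $s\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iv}]
A treatment without an edge to $Y$ has $\theta_i=0$ and can be dropped from the
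list of treatments. Each remaining treatment satisfies $\an(T^i)\subseteq\an(Y)$,
so it has at most $l$ ancestors other than $I$. The matrix
$\mathbf H:=(b_{T^j,T^i})_{j,i}$ is unitriangular in a causal order, and hence
invertible for every parameter.

\emph{The effects of $I$ are determined.}
The parents of $I$ are observed and uncorrelated with $N_I$, and $I-N_I$ is a linear
combination of them. So for any observed $X$, the coefficient of $I$ in the
regression of $X$ on $I$ and $\pa(I)$ is $\cum(X,N_I)/\cum(N_I,N_I)=b_{X,I}$. The
covariance matrix of the regressors is generically invertible. Every rival then has
$\tilde b_{X,I}=b_{X,I}$.

\emph{There are finitely many candidates.}
The loading of $X-b_{X,I}I$ on $N_j$ is $b_{X,j}-b_{X,I}b_{I,j}$, the sum over
paths from $j$ to $X$ that avoid $I$. These residuals thus follow the model on
$\GG-I$, whose parameter $\omega$ is the restriction of the true one. The rival
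uses the same linear combinations, so it restricts to a rival of $\omega$. Deleting
$I$ changes no effect of a treatment. By Lemma~\ref{lem:slopes}, for generic
$\omega$, every $\tilde b_{Y,T^i}$ and $\tilde b_{T^j,T^i}$ lies in a finite list of
rational functions of $\omega$. Solving \eqref{eq:iv} for $V=T^1,\dots,T^m$ shows
that the vector $\tilde\theta$ also lies in such a list, which we call $F(\omega)$.

\emph{The instrument selects one.}
Let $\alpha:=(a_{T^i,I})_i$, which is not part of $\omega$. Sorting the paths from
$I$ by their first edge gives $(b_{T^j,I})_j=\mathbf H\alpha+\mathbf g$, where
neither $\mathbf H$ nor $\mathbf g$ involves $\alpha$. Applying \eqref{eq:iv} with
$V=I$ to both parameters yields
\[
  (\tilde\theta-\theta)\cdot(\mathbf H\alpha+\mathbf g)=0 .
\]
Fix all coordinates of the true parameter other than $\alpha$. For each of the
finitely many $\tilde\theta\in F(\omega)\setminus\{\theta\}$, this equation confines
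$\alpha$ to a hyperplane. By Fubini's theorem, outside a null set every rival has
$\tilde\theta=\theta$.

Finally, if no treatment is an ancestor of another, then $\mathbf H$ is the identity
and \eqref{eq:iv} gives $b_{Y,T^i}=\theta_i$.
\end{proof}

It remains to justify Remark~\ref{rem:scaling}. Suppose the weights of the edges
$L_j\to Z$ are left free. A parameter in which they are all nonzero can be rescaled
to the form \eqref{eq:proxy} without changing $\beta$. The next lemma, whose
hypotheses hold generically, shows that every rival is of this kind.

\begin{lemma}\label{lem:scaling}
In \eqref{eq:proxy} with $l\ge1$, suppose that the points $p_j:=(\gamma_j,t_j)$,
$0\le j\le l$, are distinct with no three collinear, and that
$\kappa_j^{(l+2)}\ne0$ for $0\le j\le l$. Then no parameter with a zero weight on
some edge $L_j\to Z$ has the same observed cumulants of order $l+2$.
\end{lemma}

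\begin{proof}
Under such a rival, $Z$ has a nonzero loading on at most $l$ noises. Put
$R:=Y-\beta T$. The loadings of $(Z,R,T)$ on these noises are multiples of vectors
$(1,q_j)$ with $q_j\in\mathbb R^2$. Add arbitrary points if necessary to obtain
$q_1,\dots,q_l$, and renumber the $p_j$ so that $p_0$ is not among them.

For $j=1,\dots,l-1$ in turn, at least two of $p_1,\dots,p_l$ are unused, so one of
them lies off the line through $p_0$ and $q_j$. Call it $p_j$. The line through
$p_j$ and $q_j$ then avoids $p_0$. Add one line through $p_l$ and one through
$q_l$, both avoiding $p_0$.

To each of these $l+1$ lines $c+c'r+c''t=0$, associate the combination
$cZ+c'R+c''T$. The joint cumulant of these combinations and $Z$ has order $l+2$. By
\eqref{eq:cum}, it is zero under the rival and a nonzero multiple of
$\kappa_0^{(l+2)}$ under the true parameter, a contradiction.
\end{proof}

\end{document}
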